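# A Short Convergence Proof for Online Policy-Gradient Learning of a Structured-Prediction Decoder

Claude

*Autonomous unpublished manuscript*

**Abstract** Dick and Scheffer train a structured-prediction model and the controller of its decoder with an online policy-gradient algorithm, and prove that it converges with probability 1. The setting has a finite horizon and finite action sets, a smooth policy with bounded score, a smooth bounded loss, a bounded baseline, positive quadratic regularization, and Robbins–Monro step sizes. We give a short, self-contained proof of their theorem: almost surely, the iterates approach a compact connected set of stationary points of the regularized objective. The proof consists of two telescoping sums, one for the objective and one for the cube of its gradient norm. It needs no approximation by differential equations, no martingale convergence theorem, and no analysis of threshold crossings. We also show that the hypotheses do not imply convergence to a single point.

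## 1 Introduction

When the output space of a structured-prediction problem is too large to enumerate, a learned controller can select the candidates that are scored. Dick and Scheffer [7] use this approach to identify the clients behind a denial-of-service attack. They learn the controller and the scoring function together by stochastic gradient steps. Their Theorem 1 states that this procedure converges with probability 1.

Their proof checks the hypotheses of two results on stochastic approximation [4]. One says that bounded iterates inherit the limiting behavior of a differential equation. The other, due to Borkar and Meyn [5], obtains boundedness from a second, rescaled equation. Most of the work lies in the proofs of these results.

The optimization literature offers a more direct route [3,10,11,14]. Let $b_i$ be the gradient norm and $\alpha_i$ the step size in iteration $i$. A descent inequality gives $\sum_i\alpha_ib_i^2<\infty$, and hence $\liminf_i b_i=0$. The difficulty is to replace the lower limit by a limit. The simplest proofs that we know use a separate lemma for this step. That lemma is proved by supposing that $b_i$ crosses an interval infinitely often and estimating the cost of each crossing.

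We will show that this argument can be dropped. The regularizer keeps the iterates bounded on every run, so that $b_i-b_{i+1}\le\kappa\alpha_i$ for a constant $\kappa$. Convexity of the cube then gives

$$b_i^3-b_{i+1}^3\le 3\kappa\,\alpha_ib_i^2 .$$

The right-hand side is a term of the series that is already known to converge. Summation bounds $b_n^3$ by a multiple of the tail of that series. This is a discrete form of a device that Tao [16] used in control theory.

Section 2 specifies the algorithm and the statement to be proved, and Section 3 contains the complete proof. Section 4 shows that the limit set need not be a point. Section 5 compares the proof with earlier ones, and Section 6 concludes.

## 2 Problem Setting

This section restates the model of [7, Section 6.3] in abbreviated notation.

### 2.1 Decoder and Objective

The training sample consists of $m$ pairs $(\mathbf x,\mathbf y)$. For each pair, the decoder takes $\bar T$ actions, each from a finite set that may depend on the input and the earlier actions. An *episode* is a tuple $z=(\mathbf x,\mathbf y,a_1,\dots,a_{\bar T})$; there are finitely many episodes. We write $z_t=(\mathbf x,\mathbf y,a_1,\dots,a_t)$ for a prefix.

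The parameter vector $\theta=(\psi,\phi)\in\mathbb R^d$ consists of the controller parameters $\psi$ and the prediction parameters $\phi$. Along an episode, we use the following abbreviations.

- $\pi_t=\pi_\psi(a_t\mid z_{t-1})$ is the probability of action $a_t$.
- $\ell_t=\ell(z_t;\phi)$ is the loss if decoding stops after $t$ actions.
- $w_t$ is the fixed probability that it stops there, written $p(t\mid\tau)$ in [7].
- $B_t=B(z_{t-1};\theta)$ is the baseline for action $a_t$.

Drawing a training pair uniformly and following the policy produces episode $z$ with probability $p_\psi(z)=\frac1m\prod_t\pi_t$. Its loss is $L(z;\phi)=\sum_tw_t\ell_t$. The objective is

$$J=V+\Omega,\qquad V(\theta)=\sum_zp_\psi(z)L(z;\phi),\qquad \Omega(\theta)=\gamma_1\|\phi\|^2+\gamma_2\|\psi\|^2. \tag{1}$$

We average over the sample because the algorithm draws one pair per update. The function $mJ$ is the summed objective of [7, Equation 15] with regularization weights $m\gamma_1$ and $m\gamma_2$.

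### 2.2 Online Policy-Gradient Learning

The gradient estimate of [7, Equations 18 and 20] is $G(z;\theta)=(E,D)$, where

$$E=\sum_{t=1}^{\bar T}\nabla_\psi\log\pi_t\,\Big(\sum_{u=t}^{\bar T}w_u\ell_u-B_t\Big),\qquad D=\nabla_\phi L(z;\phi). \tag{2}$$

**Algorithm 1** (Dick and Scheffer [7]). Start from a given $\theta_0$. For $i=0,1,\dots$, draw a fresh episode $z^{(i)}\sim p_{\psi_i}$ and set

$$\theta_{i+1}=\theta_i-\alpha_i\big(G(z^{(i)};\theta_i)+\nabla\Omega(\theta_i)\big). \tag{3}$$

Each $\theta_i$ takes only finitely many values, so every function of it is integrable.

### 2.3 Assumptions and Notion of Convergence

We make the following assumptions.

- **(A1)** The action probabilities $\pi_\psi$ are positive and differentiable in $\psi$. Both $\pi_\psi$ and $\nabla_\psi\pi_\psi$ are Lipschitz continuous, and the score $\nabla_\psi\log\pi_\psi$ is bounded.
- **(A2)** The loss $\ell$ is bounded and differentiable in $\phi$. Both $\ell$ and $\nabla_\phi\ell$ are Lipschitz continuous.
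- **(A3)** The baseline $B$ is bounded.
- **(A4)** The weights $\gamma_1,\gamma_2$ are positive. The fixed step sizes $\alpha_i\ge0$ satisfy $\sum_i\alpha_i=\infty$ and $\sum_i\alpha_i^2<\infty$.

These are the hypotheses of [7, Theorem 1], with its implicit sign conventions written out. That theorem also requires a twice differentiable policy and a differentiable baseline with bounded gradient. We will use neither condition.

The meaning of "converges" in [7] is set by the result on which its proof rests [4, Chapter 2, Theorem 2]. Almost surely, the iterates approach a compact, connected, internally chain transitive invariant set of the mean dynamics, here $\dot\theta=-\nabla J(\theta)$. The set may depend on the run.

A compact invariant set $\Lambda$ is *internally chain transitive* if, for all $\varepsilon,T>0$, any two of its points are joined by a finite sequence in $\Lambda$ in which the trajectory from each point is within $\varepsilon$ of the next point at some time $t\ge T$. We will prove this entire conclusion.

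## 3 Convergence Analysis

We first collect three properties of the update.

**Lemma 1 (Properties of the update)** *Assume (A1)–(A4).*

*(a) $J$ is bounded below, and $\nabla J$ is Lipschitz continuous with some constant $M$.*

*(b) For every $\theta$, we have $\sum_zp_\psi(z)G(z;\theta)=\nabla V(\theta)$.*

*(c) There is a constant $K$ such that $\|\theta_i\|\le K$ and $\|\theta_{i+1}-\theta_i\|\le K\alpha_i$ for all $i$ on every run.*

*Proof* (a) $V$ is bounded and $\Omega\ge0$, so $J$ is bounded below. The derivatives of a Lipschitz function are bounded. Thus the functions $\pi_t$ and $\ell_t$ and their first partial derivatives are all bounded and Lipschitz. Finite sums and products preserve this property, so $\nabla V$ is Lipschitz by the product rule. The map $\nabla\Omega$ is linear.

(b) Let $z\sim p_\psi$ and $s_t=\nabla_\psi\log\pi_t$. Then

$$\mathbb E[s_t\mid z_{t-1}]=\sum_a\nabla_\psi\pi_\psi(a\mid z_{t-1})=\nabla_\psi1=0.$$

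The factor that multiplies $s_t$ in Equation 2 differs from $L$ by $B_t+\sum_{u<t}w_u\ell_u$, which is determined by $z_{t-1}$. Therefore

$$\mathbb E[E]=\mathbb E\Big[L\sum_ts_t\Big]=\sum_zL(z;\phi)\nabla_\psi p_\psi(z)=\nabla_\psi V.$$

The identity $\mathbb E[D]=\nabla_\phi V$ follows directly from Equation 1.

(c) All factors in Equation 2 are bounded, so $\|G\|\le C$ for a constant $C$. Let $\xi_i$ be a fixed coordinate of $\theta_i$, and let $\gamma$ be its regularization weight. Since $\alpha_i\to0$, we have $2\gamma\alpha_i\le1$ from some fixed index on. From that index on,

$$|\xi_{i+1}|\le(1-2\gamma\alpha_i)|\xi_i|+2\gamma\alpha_i\frac{C}{2\gamma}\le\max\Big\{|\xi_i|,\frac C{2\gamma}\Big\}.$$

Up to that index, only finitely many values are possible. Hence the iterates are uniformly bounded, and so is the vector that multiplies $\alpha_i$ in Equation 3. ∎

**Theorem 1 (Convergence of Algorithm 1)** *Assume (A1)–(A4), and let $b_i=\|\nabla J(\theta_i)\|$. With probability 1, the following statements hold.*

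*(i) The series $\sum_i\alpha_ib_i^2$ converges, and for every $n$,*

$$b_n^3\le3MK\sum_{i\ge n}\alpha_ib_i^2. \tag{4}$$

*In particular, $\nabla J(\theta_n)\to0$.*

*(ii) The set $\Lambda$ of cluster points of $(\theta_i)$ is a nonempty compact connected set of stationary points of $J$, and $\operatorname{dist}(\theta_i,\Lambda)\to0$. It is invariant and internally chain transitive for $\dot\theta=-\nabla J(\theta)$.*

*Proof* (i) The mean value theorem and Lemma 1(a) and (c) give

$$J(\theta_{i+1})\le J(\theta_i)+\nabla J(\theta_i)^\top(\theta_{i+1}-\theta_i)+MK^2\alpha_i^2. \tag{5}$$

By Lemma 1(b), the inner product has conditional expectation $-\alpha_ib_i^2$ given the past. Taking expectations and summing over $i$, we obtain

$$\mathbb E\sum_i\alpha_ib_i^2\le J(\theta_0)-\inf J+MK^2\sum_i\alpha_i^2<\infty.$$

Thus $\sum_i\alpha_ib_i^2<\infty$ almost surely. Fix a run on which this holds. Since $\sum_i\alpha_i=\infty$, a subsequence of $(b_i)$ tends to zero.

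For $u,v\ge0$, we have $u^3-v^3\le3u^2(u-v)$, because the right side exceeds the left by $(u-v)^2(2u+v)$. Lemma 1(a) and (c) give $b_i-b_{i+1}\le MK\alpha_i$, and so

$$b_i^3-b_{i+1}^3\le3MK\alpha_ib_i^2. \tag{6}$$

Sum Equation 6 over $n\le i<N$, and let $N\to\infty$ along the subsequence on which $b_N\to0$. This gives Equation 4, whose right-hand side tends to zero as $n\to\infty$.

(ii) The iterates are bounded, so $\Lambda$ is nonempty and compact and $\operatorname{dist}(\theta_i,\Lambda)\to0$. By (i) and continuity, $\nabla J$ vanishes on $\Lambda$.

Suppose that $\Lambda$ splits into two nonempty compact sets at distance $3\delta>0$. Eventually, every iterate is within $\delta$ of $\Lambda$ and every step is shorter than $\delta$. The iterates then remain within $\delta$ of one of the two sets, so the other contains no cluster point. This is impossible, and hence $\Lambda$ is connected.

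Trajectories that start in $\Lambda$ are constant, so $\Lambda$ is invariant. Chain transitivity then only requires that any two points be joined by finitely many jumps within $\Lambda$, each shorter than $\varepsilon$. The points that can be reached in this way from a given point form a nonempty, relatively open and closed subset of $\Lambda$. By connectedness, this subset is all of $\Lambda$. ∎

## 4 Convergence to a Single Point

If $J$ has at most countably many stationary points, the connected set $\Lambda$ is a singleton, and $\theta_i$ converges almost surely. This section shows that some additional hypothesis is needed for that conclusion. The theorem of [7] therefore cannot be read as asserting convergence to a point. The example plays no part in the proof of Theorem 1.

**Proposition 1 (A segment of cluster points)** *There is an instance that satisfies (A1)–(A4), with a constant policy and baseline zero, in which the sequence $(\phi_i)$ is deterministic and has no limit.*

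*Proof* We prescribe the iterates and construct a loss that produces them. For $s>0$, let

$$P(s)=(\sin\log s,\;s^{-1/9}),\qquad H(s)=s^{2/3}\big(P(s)-P(s+1)\big).$$

As $s\to\infty$, we have $P^{(k)}(s)=O(s^{-k})$ for each $k$. Since $H(s)=-s^{2/3}\int_0^1P'(s+r)\,dr$, it follows that $H^{(k)}(s)=O(s^{-1/3-k})$.

For $\eta>0$, define

$$v(\eta)=(v_1(\eta),v_2(\eta))=H(\eta^{-9}),\qquad c(\eta)=\sin\log(\eta^{-9}),\qquad q=v_2-c\,v_1'.$$

As $\eta\downarrow0$, the chain rule gives $v^{(k)}(\eta)=O(\eta^{3-k})$ for $k=0,1,2$, and $c'(\eta)=O(\eta^{-1})$. Hence $q=O(\eta^2)$ and $q'=O(\eta)$. After extension by zero to $\eta\le0$, the function $v_1$ is $C^2$ and $q$ is $C^1$. Thus

$$f(\xi,\eta)=\xi\,v_1(\eta)+\int_0^\eta q(r)\,dr$$

is $C^2$ on $\mathbb R^2$. For $\eta>0$, it satisfies $\nabla f(c(\eta),\eta)=v(\eta)$. Setting $\eta=s^{-1/9}$ gives $\nabla f(P(s))=H(s)$, that is,

$$P(s)-s^{-2/3}\nabla f(P(s))=P(s+1). \tag{7}$$

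Take one training pair, $\bar T=1$, a policy independent of $\psi$, $B=0$, any $\gamma_1,\gamma_2>0$, and $\alpha_i=(i+1)^{-2/3}$. Let $\chi$ be a smooth function with compact support that equals 1 on a neighborhood of $[-1,1]^2$. For every episode, use the loss

$$\ell(\phi)=\chi(\phi)\big(f(\phi)-\gamma_1\|\phi\|^2\big).$$

It is $C^2$ with compact support, so (A2) holds. Adding a constant makes it nonnegative if desired.

On $[-1,1]^2$, Equation 3 reads $\phi_{i+1}=\phi_i-\alpha_i\nabla f(\phi_i)$. With $\phi_0=P(1)$, Equation 7 gives $\phi_i=P(i+1)$ for all $i$. Since $\log(i+1)$ tends to infinity with increments that tend to zero, the cluster points of $(\phi_i)$ fill the segment $[-1,1]\times\{0\}$. ∎

This instance also satisfies the additional differentiability hypotheses of [7].

## 5 Discussion and Related Work

The *original proof* [7] uses the ODE method [4] for convergence and the Borkar–Meyn theorem [5] for boundedness. Here, Equations 5 and 6 replace the former, and the convex combination in Lemma 1(c) replaces the latter. The only limit theorem from probability that remains is monotone convergence, which exchanges an expectation with a nonnegative series.

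*Direct analyses of stochastic gradient descent* already give $\nabla J(\theta_i)\to0$ in greater generality. Bertsekas and Tsitsiklis [3] prove it without bounded iterates or bounded noise. Orabona [14] gives a much shorter argument for noise of bounded variance, and Li and Milzarek [10] treat a range of stochastic methods in a common framework. We do not claim that generality: Equation 6 relies on the step bound that Lemma 1(c) derives from the hypotheses of [7].

The *closest earlier proof* is that of Li and Orabona [11, Theorem 1], written for adaptive step sizes and bounded stochastic gradients. It obtains $\sum_i\alpha_ib_i^2<\infty$ as we do. It then invokes a lemma of Alber, Iusem, and Solodov [2, Proposition 2]; see also Mairal [12, Lemma A.5]. The lemma states that a nonnegative sequence $\beta_i$ tends to zero if $\sum_i\alpha_i=\infty$, $\sum_i\alpha_i\beta_i<\infty$, and $|\beta_{i+1}-\beta_i|=O(\alpha_i)$. Lemmas of this type continue to supply the last step in recent work [13].

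The proofs of these lemmas that we know assume a positive upper limit, choose two thresholds, select the excursions between them, and derive a contradiction from the weight of those excursions. To apply that route to Algorithm 1, one would still need Lemma 1, the descent estimate, and part (ii). Our simplification is that the whole excursion argument is replaced by summing Equation 6, which also gives the explicit bound in Equation 4.

The *use of a cube* has a continuous-time precedent. Tao [16] shows that a square-integrable function with bounded derivative tends to zero, by integrating the derivative of its cube. Farkas and Wegner [8] give direct proofs and tail bounds for related forms of Barbălat's lemma. For sequences, the tangent inequality at $b_i$ makes this idea work without a discretization error. We have not seen it used in this form for stochastic gradient descent, although so elementary a step may have been noticed before. Bottou [6] also follows a power of the gradient norm, namely its square, but uses further derivatives of the objective and a quasi-martingale convergence theorem.

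The *remaining ingredients* are standard, and we have included their proofs for completeness. Lemma 1(b) is the likelihood-ratio calculation of Williams [17]. The bound in Lemma 1(c) is familiar from regularized online learning [9]. The connectedness argument is due to Ostrowski [15]. Smooth objectives on which descent methods have a continuum of cluster points are also known [1]; Proposition 1 supplies an explicit one for the update and step sizes considered here.

## 6 Conclusion

We have proved the convergence theorem of Dick and Scheffer under (A1)–(A4), a subset of its hypotheses, by elementary means. The regularizer bounds the steps, a telescoping sum of objective values makes $\sum_i\alpha_ib_i^2$ finite, and a telescoping sum of cubes bounds $b_n^3$ by a multiple of the tail of that series. Almost surely, the iterates therefore approach a compact connected set of stationary points. Under these hypotheses, that set can contain more than one point.
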